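\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Plan}{\textsc{Plan}}

\begin{document}
\begin{frontmatter}

\title{A Constant-Work Governor With Order-Optimal Loss in Processor Speed for Set-Point Transfers of Constrained Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Governors that tolerate early termination keep a plant safe when processor time is scarce. This paper determines how much performance the scarcity must cost. We consider a disturbance-free linear plant with polytopic state and input constraints and a quadratic cost, and measure loss against the continuous-time constrained optimum. We construct a deterministic governor that needs only a fixed number of exact arithmetic operations per sample, however small the sampling period $h$ is. Its optimization may be suspended arbitrarily, and the constraints still hold at and between the samples. After a set-point change at a state with a constraint margin, in particular at rest, its loss is $O(h)$ as $h\to0$ with one optimization operation per sample. With $q$ such operations, its cost is within $O(hq^{-1.01}+h^2)$ of that of any controller with unlimited computing power and the same one-sample delay. Consequently, the least loss of a rest-to-rest transfer on a processor of speed $R$ is $\Theta(1/R)$ as $R\to\infty$. Schemes that sweep a fixed prediction window at every sample and have a one-sample delay lose $\Omega(R^{-1/2})$.
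\end{abstract}

\end{frontmatter}

\section{Introduction}
A constrained controller on a shared processor has to keep its plant safe, meet its deadlines, and track well. The last two demands conflict. A short sampling period $h$ reduces the reaction time, but it also leaves less time for each job and puts more steps into the prediction window. On a processor that executes $R$ operations per second, even one pass over a window of length $T$ in each period requires $h\ge\sqrt{T/R}$.

Hosseinzadeh, Sinopoli, Kolmanovsky and Baruah \cite{ROTEC} proposed to ease this conflict with ROTEC, a Command Governor (CG) whose optimizer can be stopped at any moment. Their aim is to let the designer choose a short period, remain schedulable, and give up little performance. The performance claim is supported there by simulation, and the question behind it is left open: how small can the loss be made with a given amount of computing?

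\subsection{Prior Work on Scheduling of Control Tasks}
Periodic tasks with deadlines equal to their periods are schedulable by the Earliest Deadline First (EDF) policy when their total utilization is at most one \cite{LL}. Control and scheduling co-design, as in \cite{Seto}, selects periods under this condition for given execution times. The imprecise computation model \cite{Imprecise} splits a job into a mandatory and an optional part, and bounded-delay reservations \cite{Mok} describe the service that a task receives. We use these models, and ask how small the execution time of a near-optimal constrained controller can be.

\subsection{Prior Work on Constrained Control With Limited Computing Capacity}
The CG \cite{BCM} enforces constraints by modifying the command of a prestabilized loop. Inexact solutions can be used through the acceptance test of \cite{GK}. The continuous-time flow of \cite{ROTEC} was carried over to Model Predictive Control (MPC) in \cite{REAP}, and its discrete-time implementation was studied in \cite{Amiri}. Other anytime schemes that retain feasibility and stability include \cite{Zeilinger,BBP}. Real-time iterations \cite{Diehl}, time-distributed optimization \cite{TDO} and computational governors \cite{Leung} limit the number of iterations per sample. For input constraints and a fixed discrete-time model, \cite{Karapetyan} bounds the extra closed-loop cost caused by such a limit. In these schemes an iteration processes the whole prediction window, so its cost grows as $h$ decreases. Explicit MPC \cite{Explicit} instead stores a partition of the state space, whose size generally grows with the horizon.

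Optimal sampled-data controls are known to converge as $h\to0$ \cite{Yuz,BT}. Regularity and discretization errors under state constraints are treated, with constraint qualifications, in \cite{Hager,DH}. Grid refinement for the continuous-time input-constrained regulator is developed in \cite{Whither}. These results concern the accuracy of a finished computation and do not include the cost that the plant accumulates while the computation runs.

\subsection{Proposed Solution}
The Constant-Work Governor (CWG) replays a stored safe input sequence, as in sequence-based anytime control \cite{QG}, while an interruptible planner prepares a better one. After a set-point change, the planner works toward the deadlines $h,2h,4h,\dots$, each time from the predicted state \cite{FA} and on successively finer grids. Doubling is a standard way to make an algorithm interruptible \cite{RZ}.

The difficulty is that the early plans are crude. We round the start of each such plan onto a face of the input polytope, and show that the resulting loss rate is \emph{quadratic} in the input error, without assuming that the value function is smooth. After $W$ operations the loss rate is $O(W^{-1.01})$. This is integrable in $W$, so the entire optimization costs no more than a delay of a bounded number of operations.

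\subsection{Contribution}
For disturbance-free linear plants with separate polytopic state and input constraints, quadratic cost and exact arithmetic, we prove the following.
\begin{enumerate}
\item CWG is safe in continuous time for every set-point sequence and every planner schedule, provided that a mandatory part of constant length runs at each sample (Theorem~\ref{th:safe}).
\item From a state with a constraint margin, its loss is at most a constant times $h$ plus an explicit latency of the schedule, when both are small (Theorem~\ref{th:main}). Constant work per sample gives loss $O(h)$.
\item The least loss of a rest-to-rest transfer is $\Theta(1/R)$ as $R\to\infty$. The two conventional classes defined in Theorem~\ref{th:lower} lose $\Omega(R^{-1/2})$ and, if the optimal input varies over the prediction window, $\Omega(R^{-2/3})$.
\end{enumerate}
We know of no earlier scheme for this problem with a proved loss of order $1/R$. The bounds are asymptotic, and their constants may be very large.

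The auxiliary results adapt known techniques: difference quotients \cite{Nirenberg}, identification of active constraints by a slowly vanishing threshold \cite{FFK}, partial updating in interior-point methods \cite{Karmarkar}, and partial condensing \cite{Axehill}. The implicit representation of iterates in the Appendix follows an idea of \cite{DLY}. That randomized solver has nearly linear expected time. We give a slower but short and deterministic one, which suffices for worst-case bounds.

\subsection{Organization}
Section~\ref{sec:PF} states the problem. Section~\ref{sec:ideal} studies the ideal controller and proves the lower bounds. Section~\ref{sec:CWG} constructs and analyzes CWG. Section~\ref{sec:sched} applies the analysis to two scheduling models, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|$ for the $L^2$ norm in time. The subdifferential is $\partial$, the projection onto $\U$ is $\Pi_\U$, and $\mathbf 1$ is a vector of ones. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive, may change from line to line, and depend only on the data of Assumption~\ref{as:1} and on the margin $\gamma$ of Section~\ref{sec:ideal}.

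\section{Problem Formulation}\label{sec:PF}

\subsection{Setting}
A processor executes $R$ operations per second. An operation is an exact real arithmetic operation, a square root, a comparison, or a memory access. The control task has period $h$ and follows the Logical Execution Time (LET) convention \cite{Giotto}: an input computed during one period is applied at its end and held for the next period.

Each job has a \emph{mandatory part}, which is always completed. The rest of the computation forms the \emph{planner}, which the scheduler may suspend after any operation and resume later.

\subsection{Details of the Control Task}
The plant and its constraints are
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad x(t)\in\X,\quad u(t)\in\U .
\end{equation}
A set-point is a pair $r=(x_r,u_r)$ with $Ax_r+Bu_r=0$. Set-points arrive at sampling instants, without preview.

\begin{assumption}\label{as:1}
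The sets $\X$ and $\U$ are compact polytopes, given by inequalities with unit normals. Set-points lie in a compact set $\Rs$ of equilibria in the interior of $\X\times\U$. A gain $K$ is given such that $A_c=A+BK$ is Hurwitz.
\end{assumption}

We always translate the current set-point to the origin and write $\X=\{x:Fx\le f\}$. Let $d>0$ be a lower bound on the slack of all constraints on $\Rs$.

The nominal law is $u=Kx$. When it is sampled with period $H$, its transition matrix is $I+HA_c+O(H^2)$, which contracts a Lyapunov norm of $A_c$ by the factor $1-cH$ for small $H$. Hence there is $h_0\in(0,1]$ such that, for all $H\le h_0$,
\begin{equation}\label{eq:nominal}
|x(t)|+H^{-1}|u(t)-Kx(t)|\le Ce^{-ct}|x(0)|.
\end{equation}
We assume $h\le h_0$ throughout. Under LET, this law is implemented with a one-step prediction.

\subsection{Control Requirements and Performance Index}
An input is \emph{safe} if \eqref{eq:plant} holds for all $t\ge0$. Let $v=u-Kx$ be the modification of the nominal law, so that $\dot x=A_cx+Bv$. Define
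\begin{equation}
\ell(x,u)=\tfrac12|u-Kx|^2,\qquad J=\int_0^\infty\!\ell\,dt=\tfrac12\|v\|^2 .
\end{equation}
A positive definite weight can be absorbed into the input coordinates. With an invertible feedforward gain, $J$ is thus the integrated squared command error used in \cite{ROTEC}, up to a factor. If $K$ is the gain of a linear-quadratic regulator, completing the square shows that minimizing $J$ is the constrained regulator problem.

Let $V(\xi)$ be the infimum of $J$ over all measurable safe inputs from $x(0)=\xi$. The \emph{loss} of a controller is $J-V(x(0))$. The loss on a time interval is
\begin{equation}\label{eq:rho}
\rho(t,t')=\int_t^{t'}\!\ell\,d\tau+V(x(t'))-V(x(t)).
\end{equation}
Along safe trajectories of finite cost, $\rho$ is nonnegative and additive.

\subsection{Real-Time Schedulability Condition}
Suppose that the other tasks have utilization $\bar U<1$, and that each job executes at most $q_0$ mandatory operations and $q$ planner operations. With deadlines equal to periods, EDF meets all deadlines \cite{LL} if
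\begin{equation}\label{eq:EDF}
\bar U+\frac{q_0+q}{Rh}\le1 .
\end{equation}

\subsection{An Illustrative Example}\label{sec:ex}
Let $\dot x=u$, $\X=[-4,4]$, $\U=[-1,1]$ and $K=-1$. For $1\le x\le4$ the optimal input is $-1$ and $V(x)=(x-1)^3/6$. Applying $u=-1+\delta$ at $x=3$ produces loss at the rate $4\delta+\delta^2/2$. Waiting at rest ($\delta=1$) therefore costs in proportion to the waiting time. An iterate that stays a distance $\delta$ inside the active bound loses at a rate of order $\delta$, and not $\delta^2$.

\subsection{Goal of This Paper}
We seek a safe controller with loss $O(h)$ for which $q_0$ and $q$ do not depend on $h$. By \eqref{eq:EDF}, its period and its loss can then be made of order $1/R$. Apart from the plant data, it will store offline only the discretized model and cost for the $O(\log(2/h))$ periods in
\[
\mathcal H=\{h,2h,4h,\dots\}\cap(0,1].
\]

\section{Ideal Control and Conventional Implementations}\label{sec:ideal}
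The function $V$ is convex. If $V(\xi)<\infty$, the safe signals $v$ form a closed convex subset of $L^2$, and the optimal signal $v^*$ is its element of least norm. Denote the optimal trajectory by $(x^*,u^*)$. Since $A_c$ is Hurwitz, every safe input from $\xi$ satisfies
\begin{equation}\label{eq:QG}
c\|u-u^*\|^2\le\tfrac12\|v-v^*\|^2\le J-V(\xi).
\end{equation}

For $0<\gamma\le d$, we say that $\xi$ has \emph{margin} $\gamma$, and write $\xi\in S_\gamma$, if some trajectory from $\xi$ has $\|v\|\le1/\gamma$ and satisfies every constraint with slack at least $\gamma$. We call that trajectory a \emph{witness}. The set $S_\gamma$ is convex. Every interior point $\xi$ of $\{V<\infty\}$ has a positive margin: for small $\theta>0$, multiply a safe trajectory from $\xi/(1-\theta)$ by $1-\theta$.

\begin{lemma}\label{lem:margin}
(a) The ball of radius $c$ around any point of $S_\gamma$ lies in $S_{\gamma/2}$. On $S_\gamma$, the function $V$ has subgradients, all of norm at most $C$. There is $t_0=t_0(\gamma)\in(0,1]$ such that every $\U$-valued input from $S_\gamma$ keeps the state in $S_{\gamma/2}$ on $[0,t_0]$.

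(b) If a trajectory from $\xi\in S_\gamma$ has $\|v\|\le2/\gamma$ and violates each constraint by at most $\varepsilon$, then $V(\xi)\le\frac12\|v\|^2+C\varepsilon$.

(c) There is $\gamma_0>0$ such that, for all $r,r'\in\Rs$, the state $x_{r'}$ has margin $\gamma_0$ for the set-point $r$.
\end{lemma}

\begin{proof}
(a) Apply the signal $v$ of the witness from a nearby state. The state and input change uniformly by at most $C$ times the initial difference, which gives the first claim. The second follows from convexity and $0\le V\le2/\gamma^2$ on $S_{\gamma/2}$. The third holds because $\dot x$ is bounded on $\X\times\U$.

(b) The convex combination that gives weight $\varepsilon/(\varepsilon+\gamma)$ to the witness is safe.

(c) Let $(x_0,u_0)$ be $r'$ after translation, and put $\alpha(t)=\max\{1-t/T,0\}$. Apply $v=\alpha(u_0-Kx_0)$ from $x_0$. Then $e=x-\alpha x_0$ obeys $\dot e=A_ce-\dot\alpha x_0$, and $u-\alpha u_0=Ke$. Thus $(x,u)$ stays within $C/T$ of $\alpha(x_0,u_0)$, which has slack at least $d$. Take $T$ large.
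\end{proof}

The next lemma makes no assumption on the order of the state constraints or on the independence of active constraints.

\begin{lemma}\label{lem:reg}
Let $\xi\in S_\gamma$.

(a) The input $u^*$ is $C$-Lipschitz on $[0,t_0]$. Put $\kappa(\xi)=u^*(0)$. There is $g\in\partial V(\xi)$ with
\begin{gather}
\kappa(\xi)=\Pi_\U(K\xi-B^\top g),\label{eq:proj}\\
\ell(\xi,\kappa(\xi))+g^\top(A\xi+B\kappa(\xi))\le0.\label{eq:HJ}
\end{gather}

(b) The signals $u^*$ and $v^*$ are locally absolutely continuous, and $\|\dot u^*\|+\|\dot v^*\|\le C$.
\end{lemma}

\begin{proof}
(a) Fix $\tau\in(0,t_0]$. By Lemma~\ref{lem:margin}(a), $u^*$ minimizes $\int_0^\tau\ell\,dt+V(x(\tau))$ over all $\U$-valued inputs, with no state constraint, and $V$ is continuous near $x^*(\tau)$. The sum and chain rules for subdifferentials give $g_\tau\in\partial V(x^*(\tau))$ such that, on $[0,\tau]$,
\begin{gather*}
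u^*=\Pi_\U(Kx^*-B^\top p),\\
-\dot p=A^\top p-K^\top v^*,\qquad p(\tau)=g_\tau .
\end{gather*}
Both $x^*$ and $p$ are $C$-Lipschitz, and hence so is $u^*$. Let $\tau\to0$ along a sequence on which $g_\tau$ converges. The limit $g$ lies in $\partial V(\xi)$, and $p(0)\to g$, which gives \eqref{eq:proj}. Finally,
\[
-\int_0^\tau\!\ell\,dt=V(x^*(\tau))-V(\xi)\ge g^\top(x^*(\tau)-\xi).
\]
Divide by $\tau$ and let $\tau\to0$ to obtain \eqref{eq:HJ}.

(b) Let $\psi(t)=\min\{t,1\}$ and $\tau\in(0,1]$. For a signal $z$, set $(Ez)(t)=\psi(t)(z(t+\tau)-z(t))$ for $t\ge0$, set $(Ez)(t)=0$ for $t<0$, and define
\[
\tilde z(t)=z(t)+\tfrac14\big[(Ez)(t)-(Ez)(t-\tau)\big].
\]
Apply this to $x^*$, $u^*$ and $v^*$. The value $\tilde z(t)$ is a convex combination of values of $z$, so $(\tilde x,\tilde u)$ lies in $\X\times\U$. Also $\tilde x(0)=\xi$, $\tilde v=\tilde u-K\tilde x$, and
\[
\dot{\tilde x}=A_c\tilde x+B\tilde v+\tfrac14\dot\Psi,\qquad
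\Psi(t)=\int_{t-\tau}^t\chi(t')\,dt'.
\]
Here $\chi(t)=x^*(t+\tau)-x^*(t)$ on $[0,1]$, and $\chi=0$ elsewhere. Thus $|\Psi|\le C\tau^2$ and $\Psi(0)=0$. Integration by parts shows that the true response to $\tilde v$ differs from $\tilde x$ by
\[
\tfrac14\Big[\Psi(t)+\int_0^tA_ce^{A_c(t-t')}\Psi(t')\,dt'\Big]=O(\tau^2).
\]
Since $\|\tilde v\|\le2\|v^*\|\le2/\gamma$, Lemma~\ref{lem:margin}(b) gives $\|v^*\|^2\le\|\tilde v\|^2+C\tau^2$.

Put $P=\int_0^\infty\psi(t)|v^*(t+\tau)-v^*(t)|^2dt$. A change of variables gives $\langle v^*,\tilde v-v^*\rangle=-P/4$. Moreover, $\|\tilde v-v^*\|^2\le\|Ev^*\|^2/4\le P/4$. Hence $\|\tilde v\|^2\le\|v^*\|^2-P/4$, and so $P\le C\tau^2$. The difference quotients of $v^*$ are therefore bounded in $L^2(t_0/2,\infty)$, and so is its weak derivative. Combining this with (a) and $\|\dot x^*\|\le C$ proves (b).
\end{proof}

We now give the lower bounds. They use only the fact that a controller cannot react to a set-point before it has read it, which takes an operation.

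\begin{theorem}\label{th:lower}
Let the plant be held at rest at $r'\in\Rs$ until a different set-point $r\in\Rs$ arrives at $t=0$. Fix $T>0$. There is $c>0$, depending also on $r$, $r'$ and $T$, such that a safe controller on a processor of speed $R\ge1$ has loss at least
\begin{enumerate}
\item[(i)] $c/R$, in every case;
\item[(ii)] $cR^{-1/2}$, if it follows LET with some period $h$ and each job executes at least $T/h$ operations;
\item[(iii)] $cR^{-2/3}$, if on $[0,T]$ its input is constant on the cells of a uniform grid of some width $H$, it executes at least $T/H$ operations before reacting, and $u^*$ is not constant on $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(x_0,u_0)\ne0$ be $r'$ after translation, and let $v_0=u_0-Kx_0$. Since $A_cx_0+Bv_0=0$ and $A_c$ is invertible, $v_0\neq0$. If the input is unchanged on $[0,\tau)$, the loss is at least
\begin{equation}\label{eq:wait}
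\rho(0,\tau)=\tau|v_0|^2/2 .
\end{equation}
In (i), $\tau\ge1/R$. In (ii), $Rh\ge T/h$, so $\tau\ge h\ge\sqrt{T/R}$.

In (iii), $\tau\ge T/(RH)$. Let $e_H(z)$ be the distance in $L^2(0,T)$ from $z$ to the step functions on the grid. As $H\to0$, we have $e_H(z)/H\to\|\dot z\|_{L^2(0,T)}/\sqrt{12}$, uniformly in the offset of the grid. For $z\in C^1$ this follows from Taylor's formula. It extends to $z=u^*$ by Lemma~\ref{lem:reg}(b), density, and Poincar\'e's inequality $e_H(z)\le H\|\dot z\|$. Subdividing cells cannot increase $e_H$, so $e_H(u^*)\ge c\min\{H,1\}$ for all $H$. By \eqref{eq:QG} and \eqref{eq:wait}, the loss is at least $c\max\{1/(RH),\min\{H,1\}^2\}\ge cR^{-2/3}$.
\end{proof}

\begin{remark}
Class (ii) contains every LET scheme that completes at least one iteration per sample over a window of $T/h$ steps. This includes a discretized ROTEC with such a window, since one step of its flow updates a multiplier for each prediction step. Class (iii) describes solving a single problem, possibly on a coarser grid, over many samples.
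\end{remark}

\section{Proposed Solution: CWG}\label{sec:CWG}
We first build a safe near-optimal plan on a given grid. We then extract from it an input that is cheap to hold for a short time, and assemble the governor from these two steps.

\subsection{Constraint Tightening}\label{sec:tight}
If an input in $\U$ is held for a time $H\le1$ from a state in $\X$, then $|\ddot x|\le8c_1$ for a constant $c_1$ of the plant. The trajectory therefore stays within $c_1H^2$ of its chord. It remains in $\X$ whenever both of its endpoints lie in
\[
\X_H=\{x:Fx\le f-c_1H^2\mathbf 1\}.
\]
By \eqref{eq:nominal}, we can fix $\X_f=\{x:|x|_\infty\le c_2\}$, with $c_2>0$, so that the nominal law started in $\X_f$ keeps $|x|,|u|\le d/2$ for every period at most $h_0$.

A \emph{plan} is a finite list of input values with holding times that are multiples of $h$, followed forever by the nominal law with period $h$ for the set-point of that plan.

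\subsection{Planning on a Grid}
For $H\in\mathcal H$, let $(A_H,B_H)$ be the zero-order-hold model. Let $Q_H(x,u)$ be the integral of $\ell$ when $u$ is held for the time $H$ from $x$. It is a nonnegative convex quadratic whose gradient is $O(H)$ on bounded sets. Put
\begin{gather*}
L=\lceil\log_2(2/H)\rceil,\qquad N=\lceil L/H\rceil,\\
\omega=H^{-3}\,3^{\lceil|A|\rceil(L+1)}.
\end{gather*}
Given $x_0=\xi\in\X$, consider the following program in the blocks $y_k=(x_k,u_k,a_k,e_k)$, $k=1,\dots,N$:
\begin{equation}\label{eq:prog}
\begin{aligned}
\min\ &\textstyle\sum_k(a_k+\omega e_k)\\
\text{s.t. }&u_k\in\U,\quad Q_H(x_{k-1},u_k)\le a_k,\\
&|x_k-A_Hx_{k-1}-B_Hu_k|_\infty\le e_k,\\
&Fx_k\le f+\big(e_k-(c_1+1)H^2\big)\mathbf 1,\\
&|x_N|_\infty\le c_2/2+e_N,\quad |y_k|_\infty\le2b .
\end{aligned}
\end{equation}
The constant $b$ depends only on the plant. It is chosen to bound $|x|$, $|u|$ and $Q_H$ on $\X\times\U$, and so that the point $y^\circ$ with blocks $(0,0,b,b)$ has slack at least $\min\{d,1\}$ in every inequality.

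The procedure $\Plan(\xi,H)$ computes a feasible point of \eqref{eq:prog} whose value is within $H^2$ of the optimum. It then simulates the inputs $u_1,\dots,u_N$ from $\xi$. If $\xi$ and all simulated grid states lie in $\X_H$, and the last one lies in $\X_f$, it returns the plan that holds each $u_k$ for the time $H$. Otherwise it reports failure. By Subsection~\ref{sec:tight}, \emph{every returned plan is safe}.

\begin{lemma}\label{lem:approx}
If $\xi\in S_\gamma$ and $H\le c$, the optimal value of \eqref{eq:prog} is at most $V(\xi)+CH^2$.
\end{lemma}

\begin{proof}
Let $(x,u)$ be either the optimal trajectory or a witness. In both cases $x$ is $C$-Lipschitz and $\|x\|\le C$. So for small $H$ there is a grid time $T_1\le C$ with $x(T_1)\in\frac12\X_f$. On $[0,T_1]$, let $\bar u$ be the cellwise average of $u$, and let $\bar x$ be the response to it. Then $\bar u$ is $\U$-valued and
\[
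\bar x(t)-x(t)=\int_0^te^{A(t-t')}B(\bar u-u)(t')\,dt'.
\]
On each full cell, $\bar u-u$ has mean zero and the kernel varies by $O(H)$. Hence, for $t\le T_1$,
\begin{equation}\label{eq:cell}
|\bar x(t)-x(t)|\le CH\!\int_0^{T_1}\!|\bar u-u|+C\!\int_{H\lfloor t/H\rfloor}^t\!|\bar u-u| .
\end{equation}
At grid times the last term vanishes. The error there is $O(H)$ for the witness. For the optimal trajectory it is $O(H^2)$, because Lemma~\ref{lem:reg}(b) and Poincar\'e's inequality give $\|\bar u-u^*\|\le CH$ on $[0,T_1]$.

In both cases $\bar x(T_1)\in\X_f$ for small $H$. After $T_1$, continue with the nominal law of period $H$. By \eqref{eq:nominal}, this part costs $O(H^2)$ and has slack at least $d/2$. It also gives $\bar x(NH)\in\frac12\X_f$ for small $H$, since $NH\ge L\to\infty$.

Next we bound the cost of the discretized optimal trajectory, with all norms taken on $[0,T_1]$. Inequality \eqref{eq:cell} and the Cauchy--Schwarz inequality on each cell give $\|\bar x-x^*\|\le CH\|\bar u-u^*\|\le CH^2$. Put $\bar v=\bar u-K\bar x$, and let $v^a$ be the cellwise average of $v^*$. Then $\|\bar v-v^*\|\le CH$ and
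\[
\langle v^*,\bar v-v^*\rangle=\langle v^*-v^a,\bar u-u^*\rangle-\langle v^*,K(\bar x-x^*)\rangle .
\]
Both terms on the right are $O(H^2)$. The total cost is therefore at most $V(\xi)+CH^2$.

We now have two $\U$-valued input sequences that end in $\frac12\X_f$. The first costs at most $V(\xi)+CH^2$, and its grid states violate $\X$ by at most $CH^2$. The second costs at most $C$, and its grid states have slack at least $\gamma/2$. Take their convex combination with weight $C'H^2$ on the second. For a large constant $C'$, its grid states have slack at least $(c_1+1)H^2$, and its cost is $V(\xi)+O(H^2)$ or less. It is feasible in \eqref{eq:prog} with $e_k=0$ and $a_k=Q_H(x_{k-1},u_k)$.
\end{proof}

\begin{lemma}\label{lem:plan}
For every $\xi\in\X$ and $H\in\mathcal H$, $\Plan(\xi,H)$ takes at most $CH^{-1.31}$ operations. If $\xi\in S_\gamma$ and $H\le c$, it returns a plan of cost at most $V(\xi)+CH^2$.
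\end{lemma}

\begin{proof}
Collect the scalar inequalities of \eqref{eq:prog} with index $k$, together with the box on $y_{k-1}$ when $k>1$. Let $\phi_k$ be their logarithmic barrier minus its linearization at $y^\circ$. The logarithmic barrier is self-concordant with bounded parameter, and its gradient at $y^\circ$ is bounded. Its unit local-norm ellipsoids lie in the box, so the subtracted linear term has bounded dual local norm everywhere. Thus $\phi_k$ is a self-concordant barrier whose parameter is bounded by a constant of the plant, and $\nabla\phi_k(y^\circ)=0$. Since $\log\omega=O(L)$, Lemma~\ref{lem:chain} in the Appendix solves \eqref{eq:prog} to accuracy $H^2$ in $O(N^{1.3}L)=O(H^{-1.31})$ operations. Simulation and checking take $O(N)$.

Now let $\xi\in S_\gamma$. By Lemma~\ref{lem:approx}, the computed point satisfies $\sum_k(a_k+\omega e_k)\le V(\xi)+CH^2\le C$, and all terms are nonnegative. As $NH\le L+1$, the simulated states differ from the $x_k$ by at most $Ce^{|A|(L+1)}\sum_ke_k\le CH^3$. The checks therefore succeed for small $H$. The cost of the plan exceeds $\sum_ka_k$ by at most $CNH\cdot H^3$ on $[0,NH]$, and by at most $Ch^2$ afterwards. Both terms are $O(H^2)$.
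\end{proof}

\subsection{Rounding Onto a Face}
Put $\sigma=\lceil H^{-1/3}\rceil H$, so that $H^{2/3}\le\sigma\le2H^{2/3}$, and put $\delta=L\sigma$. Let $\hat u\in\U$ be the average over $[0,\sigma]$ of the input returned by $\Plan(\xi,H)$. Take all inequalities of $\U$ whose slack at $\hat u$ is at most $\delta$, and let $\mathcal F$ be the face of $\U$ on which they hold with equality. If there are none, $\mathcal F=\U$. The \emph{rounded input} $w$ is the projection of $\hat u$ onto $\mathcal F$. Rounding fails if $\mathcal F$ is empty. Given $\hat u$, it takes $O(1)$ operations, by enumeration of active sets.

The following lemma is the key estimate. It removes the linear term seen in Subsection~\ref{sec:ex}, and does so for the whole holding time.

\begin{lemma}\label{lem:hold}
Let $\xi\in S_\gamma$, $H\le c$ and $s\le H^{2/3}$. Then rounding succeeds, and holding $w$ on $[0,s]$ from $\xi$ gives
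\[
\rho(0,s)\le Cs\delta^2\le CsH^{1.33}.
\]
\end{lemma}

\begin{proof}
As $H\to0$, we have $L\to\infty$ and $\delta\to0$. By Lemma~\ref{lem:plan} and \eqref{eq:QG}, the planned input is within $CH$ of $u^*$ in $L^2$. Averaging over $[0,\sigma]$ and using Lemma~\ref{lem:reg}(a) gives
\begin{equation}\label{eq:uhat}
|\hat u-\kappa(\xi)|\le CH/\sqrt\sigma+C\sigma\le C\sigma .
\end{equation}
If a set of inequalities of $\U$ cannot be active together, their largest slack has a positive minimum over $\U$. There are finitely many such sets, so $\mathcal F\ne\emptyset$ for small $\delta$. By Hoffman's bound \cite{Hoffman}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining relations. Hence $|w-\hat u|\le C\delta$.

Let $x(t)$ be the response to $w$, and write $\rho(t)=\rho(0,t)$. For small $H$, the state stays in $S_{\gamma/2}$ on $[0,s]$, so $\rho$ is Lipschitz. Let $s'\le s$ be the largest time such that
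\begin{equation}\label{eq:boot}
\rho(t)\le\sigma^3L^{9/4}\quad\text{for all }t\in[0,s'].
\end{equation}

Fix $t\le s'$. Let $u^t$ equal $w$ until $t$ and be optimal from $x(t)$ afterwards. It is safe and costs $V(\xi)+\rho(t)$, so $\|u^t-u^*\|^2\le C\rho(t)$ by \eqref{eq:QG}. Put $a=\sigma L^{1/2}$. By Lemma~\ref{lem:reg}(a), $u^t-u^*$ is $C$-Lipschitz on $[t,t+a]$ for small $H$. Averaging over this interval yields
\[
|\kappa(x(t))-u^*(t)|\le Ca+C\sqrt{\rho(t)/a}\le C\sigma L^{7/8}.
\]
Also $|u^*(t)-\kappa(\xi)|\le Cs\le C\sigma$. With \eqref{eq:uhat}, we obtain for small $H$
\begin{equation}\label{eq:close}
|\kappa(x(t))-\hat u|\le C\sigma L^{7/8}\le\delta .
\end{equation}
Write $\kappa=\kappa(x(t))$. By \eqref{eq:close}, every inequality of $\U$ that is active at $\kappa$ has slack at most $\delta$ at $\hat u$, and is therefore active at $w$. It follows that $w-\kappa$ is orthogonal to the whole normal cone of $\U$ at $\kappa$.

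Let $g\in\partial V(x(t))$ be given by Lemma~\ref{lem:reg}(a). The function $t'\mapsto V(x(t'))-g^\top x(t')$ is minimal at $t'=t$. Thus $V\circ x$ has derivative $g^\top\dot x(t)$ at every interior $t$ where it is differentiable. By \eqref{eq:HJ}, for almost every $t\le s'$,
\begin{align*}
\dot\rho&=\ell(x,w)+g^\top(Ax+Bw)\\
&\le\ell(x,w)-\ell(x,\kappa)+g^\top B(w-\kappa)\\
&=\tfrac12|w-\kappa|^2-(Kx-B^\top g-\kappa)^\top(w-\kappa).
\end{align*}
By \eqref{eq:proj}, the vector $Kx-B^\top g-\kappa$ lies in the normal cone at $\kappa$, so the last term is zero. Therefore $\dot\rho\le C\delta^2$, and
\[
\rho(s')\le Cs\delta^2\le C\sigma^3L^2<\sigma^3L^{9/4}
\]
for small $H$. Continuity of $\rho$ and maximality of $s'$ force $s'=s$. Finally, $\delta^2\le4L^2H^{4/3}\le CH^{1.33}$.
\end{proof}

\subsection{Acceptance Mechanism and the CWG Algorithm}
Measure time from the latest set-point change. Put $s_i=2^ih$ for $i\ge0$, and $s_{-1}=0$. \emph{Round} $i$ occupies $[s_{i-1},s_i)$. During it, the planner runs Algorithm~\ref{alg} from the state $\xi_i$ that the stored plan will reach at $s_i$.

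\begin{algorithm}[t]
\caption{CWG planner, round $i$}\label{alg}
\begin{algorithmic}[1]
\Require Predicted state $\xi_i$ and deadline $s_i$
\For{$H\in\mathcal H$, from largest to smallest}
\Statex \quad\ (if a step fails, go on to the next $H$)
\State $\mathcal P\gets\Plan(\xi_i,H)$
\If{$H=h$ or $H^2\le s_i^3$}
\State publish $\mathcal P$ as \emph{final}
\Else
\State compute the rounded input $w$ from $\mathcal P$
\State $\xi'\gets A_{s_i}\xi_i+B_{s_i}w$; check $\xi_i,\xi'\in\X_{s_i}$
\State $\mathcal P'\gets\Plan(\xi',H)$
\State publish ``$w$ for time $s_i$, then $\mathcal P'$'' as \emph{provisional}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Candidates are built in a separate buffer, and publishing is a single write that ends the pass for $H$. At $s_i$, unfinished work is dropped. The last candidate published in the round, if any, replaces the stored plan. If it is final, planning stops. A new set-point discards pending candidates, keeps the stored plan, and restarts the rounds.

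The mandatory part closes each period. It performs the replacement when one is due and outputs the next input of the stored plan. It also supplies the states $\xi_i$. The state $\xi_0$ is a one-step prediction. After that, a copy of the model runs along the stored plan, two samples per period at most, so that at each sampling time $t\ge h$ it holds the state predicted for $2t$. When a provisional plan is accepted at $s_i$, the copy is reset to $\xi'$, which is the state at $2s_i$. Thus $\xi_{i+1}$ is available at $s_i$. All of this takes at most $q_0$ operations per period, where $q_0$ does not depend on $h$.

CWG uses no knowledge of $\gamma$, $R$ or the schedule.

\subsection{Properties}
Let $W_i$ be the number of operations that the scheduler offers to the planner in round $i$. We assume that a safe plan is stored at start-up. At rest at a set-point, the empty list is such a plan.

\begin{theorem}\label{th:safe}
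Under Assumption~\ref{as:1}, CWG satisfies \eqref{eq:plant} at all times, for every set-point sequence in $\Rs$ and every planner schedule. There are also constants $\bar h$ and $\bar W$ of the plant with the following property. If $h\le\bar h$, the set-point is eventually constant, and $W_i\ge\bar W$ for infinitely many $i$, then after a finite time CWG applies the sampled nominal law, and the state converges exponentially to the set-point.
\end{theorem}

\begin{proof}
The stored plan does not change within a round, so $x(s_i)=\xi_i$. By Subsection~\ref{sec:tight}, every published candidate is safe from $\xi_i$. By induction, the stored plan is always safe.

Consider the last set-point. Provisional candidates need $s_i<1$, and at most one final candidate is accepted, so there are finitely many replacements. If there is at least one, the last accepted plan gives the conclusion by \eqref{eq:nominal}. If there is none, the state converges to the set-point of the old plan. By Lemma~\ref{lem:margin}(a) and (c), it eventually stays in $S_{\gamma_0/2}$. Choose $\bar h$ so that Lemma~\ref{lem:plan} applies with margin $\gamma_0/2$ to all $H\le\bar h$. Choose $\bar W$ large enough to complete all passes with $H>\bar h/2$. A late round with $s_i\ge1$ and $W_i\ge\bar W$ then publishes a candidate, which is a contradiction.
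\end{proof}

Define the \emph{latency} of a schedule by
\begin{equation}\label{eq:lat}
\Lambda=\sum_{i\ge0:\ s_i\le1}\lambda_i,\qquad\lambda_i=s_i(1+W_i)^{-1.01}.
\end{equation}
Under LET, the input on $[0,h)$ is fixed before the new set-point is known. Therefore
\[
V_h=\int_0^h\!\ell\,dt+V(x(h))
\]
is the least cost that can still be achieved, even with unlimited computing power and continuous actuation after time $h$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:1}, for every margin $\gamma$ there are $\eta_0,C>0$ with the following property. Suppose that a set-point arrives at $t=0$ and is then kept, that $x(0)\in S_\gamma$, and that $h+\Lambda\le\eta_0$. Then CWG achieves
\begin{equation}\label{eq:main}
J\le V_h+C(\Lambda+h^2).
\end{equation}
In particular, $J-V(x(0))\le C(h+\Lambda)$.
\end{theorem}

\begin{proof}
On $[0,t_0]$ the state lies in $S_{\gamma/2}$. Since $\ell$ is bounded and $V$ and $x$ are Lipschitz there,
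\begin{equation}\label{eq:crude}
\rho(t,t')\le C(t'-t),\qquad0\le t\le t'\le t_0 .
\end{equation}
Choose $H_0\in(0,1)$ so small that, for $\xi_i\in S_{\gamma/2}$ and $H\le H_0$, Lemmas~\ref{lem:plan} and~\ref{lem:hold} apply and no step of the pass for $H$ fails. This is possible because in the provisional branch $s_i<H^{2/3}$, so that $\xi'\in S_{\gamma/4}$ and $c_1s_i^2\le\gamma/4$ for small $H$. Put $t_1=\min\{t_0/2,H_0^{2/3}\}$, and require $\eta_0\le\min\{t_1,H_0\}$.

Let $H_i$ be the width of the last pass completed in round $i$, with $H_i=1$ if there is none. Consider a round with $s_i\le t_1$. A candidate with $H>H_0$ cannot be final in this round, since $h\le H_0$ and $s_i^3\le H_0^2$. If $H_i\le H_0$, the accepted candidate is the one of width $H_i$.

Suppose that this round does not end with a final plan. Then, whether or not $H_i\le H_0$,
\begin{equation}\label{eq:nonfinal}
H_i>h\qquad\text{and}\qquad s_i^3<H_i^2 .
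\end{equation}
The next pass thus exists and was not completed. Summing the work bound of Lemma~\ref{lem:plan} over a geometric sequence of widths gives $1+W_i\le CH_i^{-1.31}$. Since $1.33/1.31>1.01$,
\begin{equation}\label{eq:HW}
s_iH_i^{1.33}\le C\lambda_i .
\end{equation}
This has two consequences. First,
\begin{equation}\label{eq:round}
\rho(s_i,s_{i+1})\le Cs_iH_i^{1.33}\le C\lambda_i .
\end{equation}
For $H_i\le H_0$ this is Lemma~\ref{lem:hold}, because the rounded input is held on $[s_i,2s_i)$. For $H_i>H_0$ it follows from \eqref{eq:crude}. Second, \eqref{eq:nonfinal} gives $s_i^2<H_i^{4/3}\le H_i^{1.33}$, and hence
\begin{equation}\label{eq:next}
s_{i+1}^3=8s_i^3\le C\lambda_i\le C\eta_0 .
\end{equation}
Decrease $\eta_0$ so that the right-hand side is at most $t_1^3$. Then $s_{i+1}\le t_1$.

Since $s_0=h\le t_1$ and $s_i\to\infty$, induction shows that a final plan is accepted in some round $j$ with $s_j\le t_1$. Its width satisfies $H_j\le H_0$ and $H_j^2\le h^2+s_j^3$. If $j=0$, then $s_j^3\le h^2$. Otherwise $s_j^3\le C\lambda_{j-1}$ by \eqref{eq:next}. By Lemma~\ref{lem:plan} and \eqref{eq:round},
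\[
J-V_h\le\sum_{i=0}^{j-1}\rho(s_i,s_{i+1})+CH_j^2\le C(\Lambda+h^2).
\]
The last claim follows from $V_h-V(x(0))=\rho(0,h)\le Ch$.
\end{proof}

\section{Scheduling Study: EDF and Reservations}\label{sec:sched}

\subsection{A Fixed Budget per Sample}

\begin{corollary}\label{cor:fixed}
Suppose that the planner is offered $q\ge1$ operations in each period. For $x(0)\in S_\gamma$ and $h\le c$, with $c$ independent of $q$,
\[
J-V_h\le C\big(hq^{-1.01}+h^2\big),\qquad J-V(x(0))\le Ch .
\]
With $q=1$ and $h=(q_0+1)/((1-\bar U)R)$, the task set is EDF-schedulable. For fixed $\bar U$, the least loss of a transfer from rest between two distinct set-points of $\Rs$ is $\Theta(1/R)$ as $R\to\infty$, and CWG attains this order.
\end{corollary}

\begin{proof}
We have $W_i\ge q2^{i-1}$, so
\[
\Lambda\le Chq^{-1.01}\sum_{i\ge0}2^{-0.01i}\le Chq^{-1.01}.
\]
Apply Theorem~\ref{th:main}. The stated period satisfies \eqref{eq:EDF}. States of rest have margin $\gamma_0$ by Lemma~\ref{lem:margin}(c), and Theorem~\ref{th:lower}(i) gives the lower bound.
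\end{proof}

\begin{remark}
For a fixed transfer from rest, every LET controller with period $h$ loses at least $h|v_0|^2/2$, by \eqref{eq:wait}. The loss of CWG exceeds this by a factor of at most $1+O(q^{-1.01}+h)$. Thus, for any $\varepsilon>0$, a fixed budget per sample comes within the factor $1+\varepsilon$ of an infinitely fast processor at all sufficiently short periods.
\end{remark}

\begin{remark}
For $q=1$, inequality \eqref{eq:next} gives $s_j=O(h^{1/3})$. The planner then uses $O(h^{-2/3})$ operations for the entire transfer. For small $h$, this is less than a single pass over a fixed prediction window at the sampling rate.
\end{remark}

\subsection{An Unknown Reservation}

\begin{corollary}\label{cor:res}
Suppose that the planner is offered at least $R'(t-D)$ operations in every interval of length $t$, where the rate $R'>0$ and the delay $D\ge0$ are unknown to CWG. If $x(0)\in S_\gamma$ and $h+D+1/R'\le c$, then
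\[
J-V(x(0))\le C(h+D+1/R').
\]
\end{corollary}

\begin{proof}
The terms of \eqref{eq:lat} with $s_i\le4D+1/R'$ sum to at most $8D+2/R'$. For the others, $W_i\ge R's_i/4$ and $s_i>1/R'$. They therefore sum to at most $C(R')^{-1.01}\sum s_i^{-0.01}\le C/R'$. Apply Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
CWG is causal, and $\rho$ is nonnegative and additive. Hence the bounds on $J-V(x(0))$ in both corollaries also bound $\rho(0,t')$ when another set-point arrives at $t'$. They apply to each change in a sequence at which the state has margin $\gamma$. If a change occurs while a state constraint is active, only Theorem~\ref{th:safe} applies.
\end{remark}

\section{Conclusion}\label{sec:concl}
For rest-to-rest transfers of a linear plant with polytopic state and input constraints, the unavoidable loss due to limited computing is of order $1/R$. This is the order of the loss caused by the delay of a single operation. CWG attains it with a worst-case execution time that does not depend on the sampling period, and it stays safe however its planner is interrupted.

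The analysis assumes an exact model and exact arithmetic, its thresholds are very conservative, and no numerical performance is claimed. It remains open whether the same order holds under persistent disturbances, under mixed state-input constraints, or uniformly up to the boundary of the feasible set.

\section*{Appendix}
Let $\phi$ be a self-concordant barrier with parameter $\nu\ge1$ on a bounded domain. Write $|z|_y=(z^\top\nabla^2\phi(y)z)^{1/2}$, and let $|\cdot|_y^*$ be the dual norm. We use the following facts from \cite[Sections 4.1--4.2]{Nesterov}. Parameters add under sums, and $|\nabla\phi(y)|_y^*\le\sqrt\nu$. If $\beta=|z|_y<1$, then $y+z$ is in the domain and
\begin{gather}
(1-\beta)^2\nabla^2\phi(y)\preceq\nabla^2\phi(y+z)\preceq\frac{\nabla^2\phi(y)}{(1-\beta)^2},\label{eq:sc1}\\
|\nabla\phi(y+z)-\nabla\phi(y)-\nabla^2\phi(y)z|_y^*\le\frac{\beta^2}{1-\beta}.\label{eq:sc2}
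\end{gather}
The second bound follows by integrating the first. Finally, if $\mu>0$ and
\begin{equation}\label{eq:central}
|\mu p+\nabla\phi(y)|_y^*\le0.05,
\end{equation}
then $p^\top y$ is within $2\nu/\mu$ of its infimum over the domain.

\begin{lemma}\label{lem:chain}
Let $\phi(y)=\phi_1(y_1)+\sum_{k=2}^N\phi_k(y_{k-1},y_k)$. Suppose that each $\phi_k$ is a self-concordant barrier whose dimension, parameter and domain diameter are bounded by known constants, and whose gradient and Hessian take $O(1)$ operations. Suppose that a point $y^\circ$ with $\nabla\phi(y^\circ)=0$ is given. For $|p|\ge1$ and $0<\varepsilon\le1$, a point of the domain at which $p^\top y$ is within $\varepsilon$ of its infimum can be found deterministically in $O(N^{1.3}\log(2N|p|/\varepsilon))$ operations.
\end{lemma}

\begin{proof}
\emph{Method.} Split the terms into $M=\lceil N^{4/5}\rceil$ consecutive groups of size $O(N/M)$. Let $\Phi_j$ be the sum over group $j$, and let $y^{(j)}$ be its variables. Neighboring groups share one end block. Put $\theta=M^{-1/4}/100$. Each group has a center $z_j$, and we maintain \eqref{eq:central} together with
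\begin{equation}\label{eq:lazy}
|y^{(j)}-z_j|_{z_j}\le\theta\quad\text{for all }j,
\end{equation}
in the local norm of $\Phi_j$.

Start with $y$ and all centers at $y^\circ$. The unit local-norm ellipsoid lies in the domain, so $|p|^*_{y^\circ}\le C\sqrt N|p|$. Hence \eqref{eq:central} holds with $\mu=c/(\sqrt N|p|)$. In one iteration, set $\mu^+=(1+1/(40\sqrt\nu))\mu$, where $\nu=O(N)$. Let $y^+$ minimize $\mu^+p^\top y$ plus the sum of the second-order Taylor polynomials of the $\Phi_j$ at their centers. Then move the center of every group that violates \eqref{eq:lazy} to the new iterate.

\emph{Correctness.} Put $g=\mu^+p+\nabla\phi(y)$ and $G=\nabla^2\phi(y)$. By \eqref{eq:central}, $\mu|p|_y^*\le0.05+\sqrt\nu$, so $|g|_y^*\le0.08$. Let $g+e$ be the gradient of the quadratic model at $y$, and let $\tilde G$ be its Hessian. By \eqref{eq:sc1},
\[
(1-\theta)^2G\preceq\tilde G\preceq(1-\theta)^{-2}G .
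\]
By \eqref{eq:sc2} for each group and the Cauchy--Schwarz inequality, every vector $\zeta$ satisfies
\[
|e^\top\zeta|\le\frac{\theta^2}{1-\theta}\sum_j|\zeta^{(j)}|_{z_j}\le\frac{\sqrt M\,\theta^2}{(1-\theta)^2}|\zeta|_y .
\]
Thus $|e|_y^*\le0.001$. The step $\Delta=y^+-y=-\tilde G^{-1}(g+e)$ has $|\Delta|_y\le0.09$, so $y^+$ is in the domain. Moreover,
\[
\mu^+p+\nabla\phi(y^+)=-e+(G-\tilde G)\Delta+e',
\]
where $e'$ is the remainder in \eqref{eq:sc2}. The three terms have dual norms at $y$ of at most $0.001$, $0.002$ and $0.009$. By \eqref{eq:sc1}, the dual norm of their sum at $y^+$ is at most $0.012/0.91<0.05$. So \eqref{eq:central} is preserved. After $I=O(\sqrt N\log(2N|p|/\varepsilon))$ iterations, we have $2\nu/\mu\le\varepsilon$.

\emph{Work.} The point $y^+$ depends only on the centers and on $\mu^+$, so the iterates need not be written out. When a center is set, we eliminate the inner blocks of its group from the quadratic model. The Hessian is positive definite and block tridiagonal, so this takes $O(N/M)$ operations. It expresses $y^{(j)}$ as an affine function of the end blocks and $\mu$. In the same time we compute the reduced model and $|y^{(j)}-z_j|^2_{z_j}$ as quadratic functions of these $O(1)$ variables.

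An iteration then solves a block tridiagonal system for the end blocks and tests \eqref{eq:lazy}, in $O(M)$ operations. A group that fails the test is written out and recentered in $O(N/M)$ operations.

Before a group is recentered, the quantities $|\Delta^{(j)}|_{z_j}$ accumulated since its center was last set sum to more than $\theta$. In each iteration,
\[
\sum_j|\Delta^{(j)}|_{z_j}\le\big(M\,\Delta^\top\tilde G\Delta\big)^{1/2}\le\sqrt M .
\]
There are therefore at most $I\sqrt M/\theta=100\,IM^{3/4}$ recenterings. Including initialization and output, the total work is
\[
O\big(N+IM+INM^{-1/4}\big)=O\big(IN^{4/5}\big),
\]
which is the claimed bound.
\end{proof}

\end{document}
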